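# A Direct Proof of the Noisy Expectation-Maximization Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This note proves the Noisy Expectation-Maximization (NEM) theorem of Osoba, Mitaim, and Kosko with one chain of three equalities. The gain that noise produces in the surrogate log-likelihood is the conditional mean of the log-ratio in the NEM positivity condition. So the two quantities have the same average. The proof uses no relative entropy and drops the assumption of finite differential entropy. It covers data-dependent noise and every measurable mode of noise injection. A Gaussian example shows that two other readings of the theorem are false.

## 1. Preview of Results

The NEM theorem is the main result of Osoba's dissertation [1, Theorem 3.1]. It compares two surrogate log-likelihoods of the Expectation-Maximization (EM) algorithm. The surrogate $Q$ uses the data $Y$. The surrogate $Q_N$ uses the noisy data $Y+N$.

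**Theorem [NEM, informal].** *Suppose that the log-ratio*

$$W=\ln\frac{f(Y+N,Z|\theta_k)}{f(Y,Z|\theta_k)}$$

*has nonnegative mean. Then on average $Q_N(\theta_k|\theta_*)$ falls short of the optimal value $Q(\theta_*|\theta_*)$ by no more than $Q(\theta_k|\theta_*)$ does.*

The proof rests on one observation. The optimal value cancels when we subtract the two shortfalls. What remains is

$$Q_N(\theta_k|\theta_*)-Q(\theta_k|\theta_*)=\mathbb E[\,W\mid Y,N\,].$$

Averaging both sides gives the theorem.

§2 fixes the notation and reviews the earlier proof. §3 gives the exact statement and the new proof. It then treats the known variants and the limits of the theorem.

## 2. A Review of Noisy Expectation-Maximization

### 2.1 Formulation of the Noise Benefit

The setting is that of [1, §3.2]. The observed data $Y$ and the latent variable $Z$ have joint probability density function (pdf) $f(y,z|\theta)$. Fix an EM estimate $\theta_k$ and the limit $\theta_*$ of the EM estimates. The noise $N$ has conditional pdf $f(n|y)$. The symbol $\mathbb E$ denotes $\mathbb E_{Y,Z,N|\theta_*}$. This is the average against

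$$f(y,z|\theta_*)\,f(n|y)\;=\;f(y|\theta_*)\,f(n|y)\,f(z|y,\theta_*). \tag{1}$$

So $f(z|y,\theta_*)$ is also the conditional pdf of $Z$ given both $Y=y$ and $N=n$.

The noiseless and noisy surrogates are

$$
\begin{aligned}
Q(\theta|\theta')&=\int \ln f(Y,z|\theta)\;f(z|Y,\theta')\,dz,\\
Q_N(\theta|\theta')&=\int \ln f(Y+N,z|\theta)\;f(z|Y,\theta')\,dz .
\end{aligned}\tag{2}
$$

Both integrals use the same weight because both condition on the noiseless data. Sums replace integrals for discrete variables. The two shortfalls are

$$G=Q(\theta_*|\theta_*)-Q(\theta_k|\theta_*),\qquad G_N=Q(\theta_*|\theta_*)-Q_N(\theta_k|\theta_*).$$

An *average noise benefit* is the inequality $\mathbb E[G]\ge\mathbb E[G_N]$.

We assume only that the three averages $\mathbb E[W]$, $\mathbb E[G]$, and $\mathbb E[G_N]$ in the theorem are defined. They may be infinite. We use two textbook rules for such integrals [8, §1.6 and §2.6].

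* **Linearity.** Suppose $\int u$ and $\int v$ exist and are not the same infinity. Then $u-v$ is defined almost everywhere and $\int u-\int v=\int(u-v)$.
* **Total expectation.** Suppose $\mathbb E[U]$ exists. Then the conditional mean $\mathbb E[U|V]$ exists almost surely and $\mathbb E\big[\mathbb E[U|V]\big]=\mathbb E[U]$.

### 2.2 A Brief History of the Proof

Osoba, Mitaim, and Kosko introduced the theorem in [2, 3]. The proof in [1] passes through the relative entropies

$$c_k=D\big(f(y,z|\theta_*)\,\|\,f(y,z|\theta_k)\big),\qquad c_k(N)=D\big(f(y,z|\theta_*)\,\|\,f(y+N,z|\theta_k)\big).$$

It first identifies each of them with an averaged shortfall. It next expands $c_k-c_k(N)$ and merges the logarithms. It then averages over the noise and reorders a triple integral. It invokes finite differential entropy to justify that last step.

Osoba and Kosko later carried the relative-entropy derivation over to arbitrary modes of noise injection [4, 5]. The survey [6] restates the theorem without proof. I know of no published proof that avoids relative entropy.

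The argument below has two sources. The computation in [1] already arrives at $c_k-\mathbb E_N[c_k(N)]=\mathbb E[W]$. And averaging a logarithmic identity over the latent variable is the device behind the EM ascent property of Dempster, Laird, and Rubin [7]. The contribution here is to apply that device directly to $W$ so that $c_k$ and $c_k(N)$ never appear.

## 3. The Noisy Expectation-Maximization Theorem

### 3.1 NEM Theorem

**Theorem 1 [NEM].** *Suppose that the positivity condition holds:*

$$\mathbb E\left[\ln\frac{f(Y+N,Z|\theta_k)}{f(Y,Z|\theta_k)}\right]\ge0 . \tag{3}$$

*Then*

$$\mathbb E\big[Q(\theta_*|\theta_*)-Q(\theta_k|\theta_*)\big]\;\ge\;\mathbb E\big[Q(\theta_*|\theta_*)-Q_N(\theta_k|\theta_*)\big]. \tag{4}$$

**Proof.** There is nothing to prove if both sides of (4) are the same infinity. Otherwise

$$
\begin{aligned}
\mathbb E[G]-\mathbb E[G_N]
&=\mathbb E\big[Q_N(\theta_k|\theta_*)-Q(\theta_k|\theta_*)\big]
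&&\text{by linearity}\\
&=\mathbb E\left[\int\ln\frac{f(Y+N,z|\theta_k)}{f(Y,z|\theta_k)}\,f(z|Y,\theta_*)\,dz\right]
&&\text{by (2) and linearity}\\
&=\mathbb E[W]
&&\text{by (1) and total expectation.}
\end{aligned}\tag{5}
$$

The last term is nonnegative by (3). ∎

Infinite values of the surrogates need no separate case. The first use of linearity ensures that $G-G_N$ is defined almost surely. At such points $Q(\theta_*|\theta_*)$ is finite and the other two surrogates are not the same infinity. Otherwise $G$ and $G_N$ would be the same infinity. So the cancellation and the second use of linearity are both valid.

The direct route also avoids two delicate points in the earlier proof. The quantity $c_k(N)$ integrates out $y$ with the noise held fixed. So it needs reinterpretation when the noise pdf depends on $y$. And finite entropy makes $\ln f(Y,Z|\theta_*)$ integrable but need not make $\ln f(Y,Z|\theta_k)$ integrable. A Cauchy pdf at $\theta_*$ and a Gaussian pdf at $\theta_k$ give an example.

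### 3.2 NEM for Other Modes of Noise Injection

The same chain yields the converse and the variants that appear in [1, 4, 5].

**Corollary 1 [Exact Benefit and General Injection].**

*(a) Suppose $\mathbb E[G]$ and $\mathbb E[G_N]$ are not the same infinity. Then their difference equals $\mathbb E[W]$. So (3) and (4) are equivalent.*

*(b) Theorem 1 and part (a) hold if any measurable $\phi(Y,N)$ replaces $Y+N$ throughout.*

*(c) They also hold if the latent variable is the complete data $X$ and the pdfs $f(X|\theta)$ and $f(X+N|\theta)$ replace $f(Y,Z|\theta)$ and $f(Y+N,Z|\theta)$ inside the logarithms.*

**Proof.** The chain (5) uses neither the sign of $\mathbb E[W]$ nor the form of the functions inside the logarithms. In case (c) its inner integral runs against the conditional law of $X$ given $Y$. ∎

Nor does (5) need the noise to have a density. It needs only that the noise and the latent variable be conditionally independent given $Y$. So it covers discrete noise and the deterministic interference of [1, §3.3.1].

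### 3.3 Limits of the NEM Theorem

The literature suggests two other readings of the theorem.

The first concerns the outer average. The proof in [1] integrates against $f(y|\theta_*)$ just as (4) does. But some of its lines label this average $\mathbb E_{Y|\theta_k}$. That label also appears in the statement in [5].

The second concerns speed. The discussion after the proof in [1] takes the theorem to mean that each noisy estimate lies closer to $\theta_*$ on average.

One example shows that neither reading follows from (3).

**Proposition 1 [Limits of the Positivity Condition].** *There is a model with finite differential entropies in which (3) holds strictly and yet:*

*(a) Inequality (4) fails if its outer average uses $f(y|\theta_k)$.*

*(b) The noisy M-step almost surely lands farther from $\theta_*$ than the noiseless M-step does.*

**Proof.** Let $Z\sim\mathcal N(0,1)$ and $Y|_{Z=z}\sim\mathcal N(z+\theta,1)$. Then $Y$ has mean $\theta$ and $Z$ has conditional mean $(y-\theta)/2$ given $Y=y$. The complete log-likelihood is

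$$\ln f(y,z|\theta)=-\ln(2\pi)-\tfrac12z^2-\tfrac12(y-z-\theta)^2 .$$

So the maximizers of $Q(\cdot|\theta_k)$ and $Q_N(\cdot|\theta_k)$ are

$$\theta_{k+1}=\tfrac12(y+\theta_k),\qquad \theta_{k+1,N}=\theta_{k+1}+N.$$

The sample $y=0$ and the starting point $\theta_0=1$ give $\theta_k=2^{-k}$ and $\theta_*=0$. Take $k=0$. Let $N$ be uniform on $[0,2]$ and independent of $(Y,Z)$. Then

$$W=N(1-Y+Z)-\tfrac12N^2,\qquad \mathbb E[W]=1-\tfrac23=\tfrac13>0.$$

(a) Averaging $W$ against $f(z|Y,\theta_*)$ gives $G-G_N=N(1-Y/2)-N^2/2$. The data $Y$ has mean $1$ under $\theta_0$. So the average of $G-G_N$ under $\theta_0$ is $\frac12-\frac23=-\frac16<0$.

(b) At the sample $y=0$ we have $|\theta_{1,N}-\theta_*|=\frac12+N>\frac12=|\theta_1-\theta_*|$ almost surely. ∎

## 4. Conclusion and Future Directions

The NEM theorem follows from linearity and total expectation alone. The mean in the positivity condition is exactly the average gain in the surrogate log-likelihood.

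That gain compares two surrogates at the same parameter $\theta_k$. Proposition 1 shows that it does not control their maximizers. This does not contradict the speed-ups in the simulations of [1]. But a proof of faster convergence must use more about the model or the noise than the positivity condition supplies.
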